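# Exact Robust Output Regulation of Linear Time-Varying Systems by Linear Regulators of Slowly Growing Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zha and Zhang showed that one uncertain parameter can put exact regulation of a linear time-varying plant beyond every finite-dimensional linear internal model. We show that this obstruction disappears once the order of the regulator may grow with time, however slowly. Consider a known marginally stable exosystem and a compact family of multivariable plants with bounded, uniformly continuous coefficients and a common stabilizer. We construct one linear error-feedback regulator with bounded coefficients that achieves exact regulation, with bounded trajectories, for every plant whose regulator equation has a bounded solution. No controller can do so for any other plant. Periodicity, a relative degree, minimum phase, a known control direction and small uncertainty are not required. The closed loop is uniformly stable and attractive, but no convergence rate is asserted. Examples show that bounded order, uniform attractivity and tolerance of an uncertain exosystem are each impossible in general. For single-input single-output minimum-phase plants that depend analytically on $N$ parameters, a second, explicit regulator of order $O((\log t)^N)$ bounds the error energy uniformly in the parameters. This order is optimal in the worst case.

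## 1 Introduction

For LTI systems, output regulation is governed by the regulator equation, and robustness comes from a finite number of copies of the exosystem [1, 2]. The regulator equation carries over to LTV systems [3, 4]. Robust LTV designs, however, have relied on additional structure in the error-zeroing input [5, 6, 7].

Zha and Zhang [8] explained why. For minimum-phase plants, a finite-dimensional linear internal model exists exactly when the error-zeroing inputs admit a *finite linear parameterization*. A single affine parameter can destroy this property, a phenomenon they call *dimension explosion*. They therefore design approximate regulators, and leave exact regulation by infinite-dimensional or nonlinear means for future work.

Two kinds of exact result are closest to this question. For periodic systems, Paunonen [9] obtains infinite-dimensional linear regulators by lifting, which requires a period. Without a period, Zha and Zhang [10] give a finite-dimensional nonlinear adaptive regulator. It tolerates an uncertain exosystem, which ours does not. It requires a single-input single-output minimum-phase plant with known relative degree and control direction. For exactness it also requires a differential relation with finitely separable coefficients.

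This paper asks what is left of the obstruction when the regulator stays linear, its coefficients stay bounded, and only the bound on its order is removed. Given a common stabilizer, nothing is left except the regulator equation of each individual plant. The contributions are as follows.

1. We prove that one linear regulator achieves regulation at precisely those parameters at which the regulator equation is solvable (Theorem 3.1). Its order may grow as slowly as desired. The solutions of the regulator equation need not be unique, continuous in the parameter, or bounded uniformly in it. The uncertainty may be infinite-dimensional.
2. We show that the formulation cannot be tightened in three respects (Theorem 3.2). The motivating example of [8] forces both unbounded order and the loss of uniform attractivity. An interval of possible exosystem frequencies makes the problem unsolvable.
3. For the class of [8] with analytic uncertainty, we determine the worst-case order needed for uniformly bounded error energy. It is $(\log t)^N$, up to a constant factor (Theorem 5.1). The design needs neither the small uncertainty nor the observability assumed for approximate regulation in [8, Thm. 5.3].

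The main proof has two ingredients. First, a linear controller can multiply a stored number by an unknown plant gain, by passing the number through the plant. This idea and its combination with polynomial approximation come from the periodic controllers of Miller and coauthors [11, 12] for LTI plants. We use it with gains that recur only approximately and at irregular times. Second, a nearly peak-optimal input of an LTV system can be chosen as a *linear* function of the signal to be tracked. We derive this from a projection theorem for subspaces of $\ell^\infty$ (Theorem 4.1).

*Notations:* $|\cdot|$ is the maximum norm of a vector or the induced norm of a matrix. For signals, $\|f\|=\sup_{t\ge0}|f(t)|$ and $\|f\|_{\rm a}=\limsup_{t\to\infty}|f(t)|$. The transition matrix of $A$ is $\Phi_A$. Operators on signals act on matrices column by column. Unless stated otherwise, $c$ is a constant that may change from line to line and depends only on the plant family, the exosystem and the stabilizer.

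*Abbreviations:* LTI and LTV stand for linear time-invariant and linear time-varying, IM for internal model, and RE for regulator equation. UAS stands for uniformly asymptotically stable, which for linear systems means uniformly exponentially stable.

## 2 Problem Formulation

For $t\ge0$, consider
$$
\dot w=S(t)w,\qquad \dot x=A(t,\mu)x+B(t,\mu)u+P(t,\mu)w,\qquad e=C(t,\mu)x+Q(t,\mu)w, \tag{1}
$$
with $w\in\mathbb R^\rho$, $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $e\in\mathbb R^p$. The matrices are known functions, and the constant $\mu\in\mathcal P$ is unknown.

**Assumption 1.** $S$ is continuous and bounded, and $\Phi_S(t,s)$ is bounded over all $t,s\ge0$.

**Assumption 2.** $\mathcal P$ is a compact metric space, and $A,B,C,P,Q$ are bounded and uniformly continuous on $[0,\infty)\times\mathcal P$.

**Assumption 3.** Some controller $\dot\zeta=F_0(t)\zeta+G_0(t)e$, $u=H_0(t)\zeta$, of finite order $\nu_0\ge0$ and with bounded piecewise continuous coefficients, makes the unforced closed loop UAS for each $\mu\in\mathcal P$.

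Assumption 3 is the stabilization requirement of [8, Problem 1] taken by itself.

**Definition 2.1 (Regulator of Growing Order).** A *regulator* is a system
$$
\dot\xi=F(t)\xi+G(t)e,\qquad u=H(t)\xi,\qquad \xi(t)\in\mathbb R^{\nu(t)}, \tag{2}
$$
where $\nu(t)$ is finite, nondecreasing and right-continuous, and $F,G,H$ are piecewise continuous with $\sup_t(|F|+|G|+|H|)<\infty$. When $\nu$ jumps, the new components start from zero and the old ones are unchanged.

**Problem 1 (Robust Regulation).** Find a regulator (2) with the following properties.

(i) *Stability.* There is $\phi>0$ such that, for $w=0$, every $\mu$ and all $t\ge t_0\ge0$, each solution satisfies $|(x,\xi)(t)|\le\phi\,|(x,\xi)(t_0)|$. Moreover, $|(x,\xi)(t)|\to0$.

(ii) *Regulation.* At every $\mu$, all trajectories, from any initial time and state, are bounded and satisfy $e(t)\to0$.

This differs from [8, Problem 1] in that the order may grow and attractivity need not be uniform in $t_0$.

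We say that the RE is *solvable at $\mu$* if there are a bounded, locally absolutely continuous $\Pi(\cdot,\mu)$ and a bounded measurable $R(\cdot,\mu)$ with
$$
\dot\Pi+\Pi S=A\Pi+BR+P,\qquad \lim_{t\to\infty}(C\Pi+Q)=0. \tag{3}
$$
No relation between the solutions at different parameters is required.

## 3 Solvability by Regulators of Growing Order

### 3.1 The Regulator Equation: The Boundary for Exact Regulation

**Theorem 3.1 (Solvability).** With Assumptions 1–3, let $\bar\nu:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded.

(a) There is a regulator with $\nu(t)\le\nu_0+\bar\nu(t)$ that satisfies (i), and satisfies (ii) at every $\mu$ at which the RE is solvable.

(b) Fix $\mu$. If for every $w(0)$ some bounded input produces a bounded plant trajectory with $e\to0$, then the RE is solvable at $\mu$.

In particular, Problem 1 is solvable if and only if the RE is solvable at each $\mu\in\mathcal P$.

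*Proof.* The regulator is built in Sections 4 and 5.1 and analyzed in Appendix B.4. ∎

**Remark 3.1.** Under the standing assumptions of [8], the RE is always solvable [8, Thm. 3.1]. The high-gain controller of [8, Prop. B.1], with the IM omitted, is a common stabilizer. Hence Problem 1 is solvable for every family in that class that satisfies Assumption 2, whether or not its dimension explodes.

The theorem also gives robustness to unstructured uncertainty.

**Corollary 3.1 (Plant-Independent Regulator).** Let $S$ satisfy Assumption 1, and let $\sigma:[0,\infty)\to\mathcal K$ be a known uniformly continuous signal in a compact metric space. Fix $n,m,p$ and constants $\phi,a>0$. Consider all plants (1) whose matrices are functions of $\sigma(t)$, bounded by $\phi$ and $\phi$-Lipschitz on $\mathcal K$, with $|\Phi_A(t,s)|\le\phi e^{-a(t-s)}$ for $t\ge s$. One regulator satisfies (i) for all these plants, and satisfies (ii) for each of them whose RE is solvable.

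*Proof.* Let $\mathcal P$ be the set of these matrix functions with the uniform metric. It is closed, and hence compact by the Arzelà–Ascoli theorem. Assumptions 2 and 3 hold with $\nu_0=0$. ∎

A circle $\mathcal K$ gives periodic plants and a torus gives quasi-periodic ones, but $\sigma$ need not be recurrent.

### 3.2 Limits of the Formulation

The motivating example of [8] is
$$
\dot w=0,\qquad \dot x=u,\qquad e=(\sin t+2+\mu)x+w,\qquad |\mu|\le\tfrac12 . \tag{4}
$$
Theorem 3.1 applies to it, and its RE is solvable at every $\mu$.

**Theorem 3.2.** Let a regulator (2) satisfy (ii) for the system (4). Then:

(a) its order is unbounded;

(b) the closed loop is not UAS at any $\mu$.

Moreover:

(c) no regulator (2) satisfies both (i) and (ii) for $\dot x=u$, $e=x-w_1$ with the uncertain exosystem $\dot w_1=\mu w_2$, $\dot w_2=-\mu w_1$, $\mu\in[1,2]$.

*Proof.* See Appendix B.5. ∎

Part (a) extends the conclusion of [8, Example 1] to regulators that are neither periodic nor IM-based.

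## 4 Internal Models That a Linear Regulator Can Learn

Close the loop of Assumption 3 and put $u=H_0\zeta+v$. In Sections 4 and 5.1 and their proofs, the symbols $x,n,A,B,C,P$ refer to this stabilized system with input $v$. Exponential stability persists under small uniform perturbations, so compactness gives
$$
|\Phi_A(t,s,\mu)|\le ce^{-a(t-s)},\qquad t\ge s, \tag{5}
$$
with $a>0$ independent of $\mu$. Define
$$
h(t,s,\mu)=C(t,\mu)\Phi_A(t,s,\mu)B(s,\mu),\qquad (\mathscr G_\mu v)(t)=\int_0^t h(t,s,\mu)v(s)\,ds .
$$
Write $w=\Phi_S(t,0)w_0$. Let $D(t,\mu)w_0$ be the error produced by $x(0)=0$ and $v=0$.

The following facts follow from (5), Assumptions 1–2 and variation of constants.

- **(F1)** $h$ is uniformly continuous, and $|h(t,s,\mu)|\le ce^{-a(t-s)}$.
- **(F2)** $D$ and the functions $(t,\mu)\mapsto(\mathscr G_\mu v)(t)$ with $\|v\|\le1$ are uniformly bounded and uniformly equicontinuous.
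- **(F3)** If the RE is solvable at $\mu$, then $U^*=R(\cdot,\mu)\Phi_S(\cdot,0)$ satisfies $\|\mathscr G_\mu U^*+D(\cdot,\mu)\|_{\rm a}=0$.

For (F3), apply $v=Rw$. In the original variables, $(x-\Pi w,\zeta)$ obeys the stable closed loop with the vanishing input $G_0(C\Pi+Q)w$.

### 4.1 Linear Selection of Nearly Error-Zeroing Inputs

Two parameters may share the same $\mathscr G_\mu$ and have different disturbances. A linear regulator must then respond linearly to the disturbance. Since $\mathscr G_\mu$ need be neither injective nor of closed range, it is not clear that a linear response can remain bounded. The next theorem resolves this difficulty.

For a subspace $V\subseteq\mathbb R^L$, let $N_k$ consist of those $y\in V$ whose truncation $y1_{[1,k]}$ also lies in $V$. The *width* of $V$ is $\max_k\dim(V/N_k)$. In coding theory this is the trellis state complexity for the given coordinate order.

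**Theorem 4.1 (Bounded Projections).** For each $d\ge0$ there is a constant $\kappa_d$ such that, for every $L$, every subspace of $(\mathbb R^L,|\cdot|)$ of width at most $d$ is the range of a linear projection of norm at most $\kappa_d$.

*Proof.* See Appendix A. ∎

The statement is analogous to the theorem of Lee and Sidiropoulos [13] that graphs of bounded pathwidth embed into random trees with bounded distortion. We do not use that result.

Let $\mathcal D$ be the set of all columns of $D(\cdot,\mu)$, $\mu\in\mathcal P$. By (F2), it is compact in the norm $\|\cdot\|$.

**Lemma 4.1 (Linear Selection).** With Assumptions 1–3, fix $\mu\in\mathcal P$, $\varepsilon\in(0,1]$ and $T\ge0$. Put
$$J(v,d)=\|v\|+\varepsilon^{-1}\|\mathscr G_\mu v+d\|_{\rm a}.$$
There is a linear map $\mathscr L$ from bounded functions $d:[0,\infty)\to\mathbb R^p$ to inputs that are constant on the cells of a fixed grid, such that
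$$
\|\mathscr Ld\|\le c\,\varepsilon^{-1}\sup_{t\ge T}|d(t)|\quad\text{for all }d, \tag{6}
$$
$$
J(\mathscr Ld,d)\le c\,\big(1+\inf_vJ(v,d)\big)\quad\text{for all }d\in\mathcal D. \tag{7}
$$

*Proof.* See Appendix B.1. ∎

### 4.2 Learnable Parameterizations

A *pulse gain* is a function $\gamma\in C(\mathcal P)$ that is a uniform limit
$$
\gamma(\mu)=\lim_{j\to\infty}\int_\sigma^{\sigma+\tau}\!\!\int_0^\tau h_{il}(s_j+t,s_j+s,\mu)\,ds\,dt, \tag{8}
$$
where $s_j\to\infty$, $0<\tau\le\min\{\sigma,1\}$, and $h_{il}$ is an entry of $h$. It is the limiting outcome of a pulse experiment that can be repeated at arbitrarily late times.

By (F2),
$$
\Delta(\mu,\mu')=\sup_{\|v\|\le1}\|(\mathscr G_\mu-\mathscr G_{\mu'})v\|_{\rm a}
$$
is a continuous pseudometric. Let $\mathcal B$ be the algebra of all $f\in C(\mathcal P)$ such that $f(\mu)=f(\mu')$ whenever $\Delta(\mu,\mu')=0$.

**Lemma 4.2.** With Assumptions 1–3, every $f\in\mathcal B$ is a uniform limit of polynomials in pulse gains.

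*Proof.* Suppose that all pulse gains agree at $\mu$ and $\mu'$. By (F1) and Arzelà–Ascoli, every sequence $s_j\to\infty$ has a subsequence along which (8) converges uniformly. Hence the difference of the two integrals, at $\mu$ and at $\mu'$, tends to zero along every such sequence.

Dividing by $\tau^2$ and letting $\tau\to0$ gives $h(t,t-\sigma,\mu)-h(t,t-\sigma,\mu')\to0$ for each $\sigma>0$. Dominated convergence yields $\Delta(\mu,\mu')=0$, so $f(\mu)=f(\mu')$. Now apply the Stone–Weierstrass theorem on the quotient of $\mathcal P$ that identifies points not separated by pulse gains. ∎

A *limit row* is a uniform limit of a fixed row of $D(s_j,\cdot)$ with $s_j\to\infty$. Define
$$
\mathcal M=\operatorname{span}\{f\ell:\ f\in\mathcal B,\ \ell\text{ a limit row}\}\subseteq C(\mathcal P,\mathbb R^{1\times\rho}).
$$
Section 5.1 shows that a linear controller can approximate $\Theta(\mu)w_0$ whenever the rows of $\Theta$ lie in $\mathcal M$. These quantities suffice for regulation, even when $\mu$ is not identifiable.

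**Proposition 4.1 (Learnable Internal Model).** With Assumptions 1–3, let $\varepsilon\in(0,1]$. There are an integer $q$, a piecewise constant $\Gamma(t)\in\mathbb R^{m\times q}$ with $|\Gamma(t)|\le1$, and $\Theta\in C(\mathcal P,\mathbb R^{q\times\rho})$ with rows in $\mathcal M$, such that
$$
|\Theta(\mu)|\le M(\mu),\qquad \|\mathscr G_\mu\Gamma\,\Theta(\mu)+D(\cdot,\mu)\|_{\rm a}\le\varepsilon M(\mu) \tag{9}
$$
at every $\mu$ at which the RE is solvable. Here $M(\mu)=c(1+\|R(\cdot,\mu)\|)$ does not depend on $\varepsilon$.

*Proof.* See Appendix B.2. ∎

## 5 Robust Regulator Designs

### 5.1 Exact Regulation for General Plants

While one IM supplies the input, the regulator learns the coefficients of a more accurate one through small probes.

**Lemma 5.1 (Learning).** With Assumptions 1–3, there are $c>0$ and $\bar\delta\in(0,1]$ with the following property. Let $\Gamma$ be piecewise constant with $|\Gamma(t)|\le1$, let $\Theta^+$ have rows in $\mathcal M$, and let $0<\delta\le\bar\delta$ and $T\ge0$.

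Then there are $T'>T$ and a linear error-feedback controller on $[T,T']$, with states $\theta$, $z\in\mathbb R^2$ and $\theta^+$, whose matrices are piecewise constant and of norm at most $2$. It satisfies
$$\dot\theta=0,\qquad |v-\Gamma\theta|\le\delta|z|.$$
Write $\mathsf N(s)=|x(s)|+|z(s)|+|\theta|+|w_0|$. For all $\mu$, all closed-loop solutions and $T\le s\le t\le T'$,
$$
|x(t)|+|z(t)|\le c\,\mathsf N(s),\qquad |\theta^+(t)-\theta^+(s)|\le|\Theta^+(\mu)w_0|+c\delta\,\mathsf N(s), \tag{10}
$$
$$
|\theta^+(T')-\theta^+(T)-\Theta^+(\mu)w_0|\le2\delta\,\mathsf N(T). \tag{11}
$$

*Proof.* See Appendix B.3. ∎

For $k\ge1$, take $(q_k,\Gamma_k,\Theta_k)$ from Proposition 4.1 with $\varepsilon=2^{-k}$. Put
$$\mathcal E_k(\cdot,\mu)=\mathscr G_\mu\Gamma_k\Theta_k(\mu)+D(\cdot,\mu).$$
The IM with index $0$ is empty and supplies the zero input. Let $\delta_k=2^{-k}\delta_0$, where $\delta_0\le\bar\delta$ is fixed in Appendix B.4.

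Before a time $T_0$, only the stabilizer runs. At $T_0$ the two states $z$ are appended. Stage $k\ge0$ occupies $[T_k,T_{k+1})$ and has three phases.

1. *Learning.* Append $\theta_{k+1}\in\mathbb R^{q_{k+1}}$. Apply Lemma 5.1 with $\Gamma_k$, $\Theta_{k+1}$, $\delta_k$ and $(\theta,\theta^+)=(\theta_k,\theta_{k+1})$.
2. *Transfer.* Hold $\theta_k$ and $\theta_{k+1}$, and set $\dot z=-z$. Apply $v=(1-\lambda)\Gamma_k\theta_k+\lambda\Gamma_{k+1}\theta_{k+1}$, where $\lambda$ rises from $0$ to $1$ with slope $\delta_k$.
3. *Rest.* For a time at least $1/\delta_k$, hold $\theta_{k+1}$, keep $\dot z=-z$, and apply $v=\Gamma_{k+1}\theta_{k+1}$. From this phase on, $\theta_k$ is disconnected and obeys $\dot\theta_k=-\theta_k$.

By delaying $T_0$ and prolonging the rests, choose each $T_k$ so large that
$$
\bar\nu(T_k)\ge2+q_1+\dots+q_{k+1},\qquad |\mathcal E_{k+1}(t,\mu)|\le\|\mathcal E_{k+1}(\cdot,\mu)\|_{\rm a}+2^{-k} \tag{12}
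$$
for all $t\ge T_k$ and all $\mu$. The second condition can be met because the signals $\mathcal E_{k+1}(\cdot,\mu)$ form a compact set in $\|\cdot\|$, so a finite net suffices. This defines the regulator of Theorem 3.1.

**Remark 5.1.** The schedule is computed from the known matrix functions on the whole half-line. It does not depend on measured signals, so the regulator is linear. The stages may be extremely long, and this design is meant to decide solvability.

### 5.2 Optimal Order for Minimum-Phase Plants

We return to the original plant and to the class of [8], where no probing is needed.

**Assumption 4.** Let $m=p=1$ and $\mathcal P=[-1,1]^N$. The RE has a solution with $C\Pi+Q\equiv0$, and a Lyapunov transformation of $x-\Pi w$ gives
$$
e^{(r)}=\alpha^T\operatorname{col}(\mathbf e,\eta)+b\,(u-Rw),\qquad \dot\eta=A_\eta\eta+\beta e, \tag{13}
$$
where $\mathbf e=\operatorname{col}(e,\dots,e^{(r-1)})$. The coefficients are bounded, $b$ has a positive lower bound, and $A_\eta$ is UAS. All bounds are uniform in $\mu$.

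In addition, $\Omega(t,\mu)=R(t,\mu)\Phi_S(t,0)$ and its first $r$ time derivatives extend to bounded continuous functions, holomorphic in $\mu$, on $[0,\infty)\times\mathcal U$. Here $\mathcal U$ is a complex neighborhood of $\mathcal P$.

Equation (13) is the error form of the plants in [8], up to the sign of $u$. By the formulas of [8, Thm. 3.1], the last condition holds if the Byrnes–Isidori data and sufficiently many of their time derivatives extend in the same way. Indeed, $b$ stays away from zero and $A_\eta$ stays UAS for complex $\mu$ near $\mathcal P$.

Expand $\Omega$ in products $\mathsf T_{\mathbf k}$ of Chebyshev polynomials. By analyticity, there is $\varrho\in(0,1)$ with
$$
\Omega(t,\mu)=\sum_{\mathbf k\in\mathbb N_0^N}\mathsf T_{\mathbf k}(\mu)\Omega_{\mathbf k}(t),\qquad \|\Omega_{\mathbf k}^{(i)}\|\le c\varrho^{2|\mathbf k|}\quad(0\le i\le r).
$$
Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. Let $\Gamma(t)$ be the row with blocks
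$$
\Gamma_{\mathbf k}(t)=\varrho^{-|\mathbf k|}\chi(t-\varrho^{-|\mathbf k|})\,\Omega_{\mathbf k}(t).
$$
Append the state block $\theta_{\mathbf k}\in\mathbb R^\rho$ at time $\varrho^{-|\mathbf k|}$. With $\partial=d/dt$, the regulator is
$$
u=-k\hat y+\Gamma\theta,\qquad \hat y=\frac{(1+\partial)^{r-1}}{(1+\partial/g)^r}\,e,\qquad \dot\theta=-\big[(1-\partial)^r\Gamma^T\big]e, \tag{14}
$$
where the filter has $r$ states. The update is a gradient law of the kind used in adaptive control, including its kernel version [14], with the derivatives of $e$ moved onto the known regressor.

**Theorem 5.1 (Optimal Order).**

(a) With Assumptions 1 and 4, take $k$ and then $g$ sufficiently large. The regulator (14) has order $O((\log t)^N)$ and gives $e\to0$ and $x-\Pi w\to0$. For all $\mu$ and $t_0$,
$$
\sup_{t\ge t_0}|(x,\xi)(t)|_2^2+\int_{t_0}^\infty\big(e^2+(u-Rw)^2\big)\,dt\le c\,|(x,\xi,w)(t_0)|_2^2, \tag{15}
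$$
where $|\cdot|_2$ is the Euclidean norm and $c$ may depend on $k$ and $g$.

(b) For every $N\ge1$ there is a system satisfying Assumptions 1–4 with the following property. If a regulator (2) gives $\sup_\mu\int_0^\infty e^2dt<\infty$ for $x(0)=0$, $\xi(0)=0$ and $w\equiv1$, then $\liminf_{t\to\infty}\nu(t)/(\log t)^N>0$.

*Proof.* See Appendix B.6. ∎

**Remark 5.2.** The stability statement (15) differs from (i). It uses the Euclidean norm, and $\theta$ need not tend to zero when $w=0$.

## 6 Illustrative Example

Let $\dot w=0$, $\mathcal P=[-3,-2]\cup[2,3]$, and
$$
\dot x_1=-x_1+b(t,\mu)u,\qquad \dot x_2=-x_2+x_1,\qquad e=x_1-2x_2-w,
$$
with $b(t,\mu)=\mu+\sin t\cos\sqrt t$. The plant is not periodic, and its control direction is unknown. Its zero dynamics $\dot x_2=x_2$ are unstable. It is therefore outside the designs of [8, 9, 10].

The RE is solved by $\Pi=\operatorname{col}(-1,-1)$ and $R=-1/b$. The function $\sin t\cos\sqrt t$ takes every value in $[-\frac12,\frac12]$ at arbitrarily late times. Hence the functions $R(\cdot,\mu)$ are linearly independent modulo decaying functions, and the dimension explodes.

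Assumption 3 holds with $\nu_0=0$. Theorem 3.1 thus gives an exact linear regulator with, for instance, at most $\log\log(t+3)$ states at time $t$. Here $D=-1$ and the pulse gains are affine in $\mu$, so the regulator learns polynomials in $\mu$ multiplied by $w$.

## 7 Conclusion and Future Work

For a known exosystem and a compact, robustly stabilizable LTV family, the RE of each plant decides exact robust regulation by linear regulators of growing order. Dimension explosion can force unbounded order and nonuniform attractivity, but it does not force a residual error. For analytic minimum-phase families, the order $(\log t)^N$ suffices for uniformly bounded error energy and is necessary in the worst case.

Convergence rates for non-minimum-phase plants and the effect of persistent measurement noise remain open. So does the true growth of $\kappa_d$, for which our proof gives $2^{O(d^2)}$.

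## Appendix A. Projections onto Subspaces of Bounded Width

We prove Theorem 4.1. For a finite-dimensional normed space $E$, let $\lambda(E)$ be the infimum of $\|U_1\|\|U_2\|$ over all factorizations $\mathrm{id}_E=U_2U_1$ through a space $(\mathbb R^{L'},|\cdot|)$. Set $\lambda(\{0\})=1$.

If $E\subseteq\mathbb R^L$, extending $U_1$ coordinatewise by Hahn–Banach gives a projection onto $E$ of norm at most $\|U_1\|\|U_2\|$. It therefore suffices to bound $\lambda(V)$. We use three properties.

- **(P1)** If $\mathrm{id}_E$ factors through $E'$ with product of norms at most $\kappa\ge1$, then $\lambda(E)\le\kappa\lambda(E')$.
- **(P2)** For a direct sum with the maximum norm, $\lambda(\bigoplus E_i)\le\max_i\lambda(E_i)$.
- **(P3)** If $E'\subseteq E$ has codimension $j$, then $\lambda(E)$ and $\lambda(E')$ differ by a factor of at most $4^j$.

The first two are immediate. For (P3) with $j=1$, take a unit functional $f$ with kernel $E'$ and a unit vector $y_0$ with $f(y_0)=1$. The isomorphism $y\mapsto(y-f(y)y_0,f(y))$ onto $E'\oplus\mathbb R$ and its inverse have norm at most $2$. Apply (P1) and (P2), and iterate.

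We use induction on $d$. A subspace of width $0$ is a coordinate subspace, so $\kappa_0=1$. Let $V$ have width at most $d\ge1$, and write $V_I$ for its elements supported in $I$.

Call an integer interval $(a,b]$ *free* if for every $y\in V$ there is $y'\in V$ that equals $y$ on $[1,a]$, vanishes after $b$, and satisfies $|y'|\le3|y|$. Every interval $(a,L]$ is free.

*Step 1: If a nonempty interval $I=(a,b]$ is not free, then $\lambda(V_I)\le3\cdot4^d\kappa_{d-1}$.*

Choose a unit vector $v\in V$ for which freeness fails. Consider the compact convex set of vectors that equal $v$ on $[1,a]$, are bounded by $3$ on $I$, and vanish after $b$. This set misses $V$. Strict separation gives a vector $\alpha\perp V$, which we normalize so that
$$
\sum_{j\le a}\alpha_jv_j=1,\qquad \sum_{j\in I}|\alpha_j|<\tfrac13 .
$$
Put $z_k(y)=\sum_{j\le k}\alpha_jy_j$. This functional vanishes on $N_k$, whereas $z_k(v)\ge2/3$ for $k\in I$. Hence $v\notin N_k$ for $k\in I$.

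Extending vectors by zero, define an operator on $\mathbb R^I$ by
$$
(Ty)_k=y_k-v_k\,\frac{z_k(y)}{z_k(v)} .
$$
It is lower triangular and differs from the identity by at most $1/2$ in norm. Thus $|T||T^{-1}|\le3$.

Let $Z$ be the space of restrictions to $I$ of the vectors in $V_{(a,L]}$. We claim that $TZ$ has width at most $d-1$.

Fix $k\in I$. Since $v\notin N_k$, the vectors $y\in V_{(a,L]}$ with $y-\beta v\in N_k$ for some scalar $\beta$ form a subspace of codimension at most $d-1$. For such a vector, set
$$
y'=\beta v+(y-\beta v)1_{[1,k]}\in V_{(a,L]} .
$$
It equals $y$ up to $k$. For $j>k$ we have $y'_j=\beta v_j$ and
$$z_j(y')=\beta z_j(v)+z_k(y-\beta v)=\beta z_j(v).$$
Therefore $T(y'|_I)$ is the truncation of $T(y|_I)$ at $k$. This proves the claim.

By induction and (P1), $\lambda(Z)\le3\kappa_{d-1}$. The vectors of $V_{(a,L]}\cap N_b$ restrict to elements of $V_I$, so $V_I$ has codimension at most $d$ in $Z$. Now apply (P3).

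*Step 2: Assembly.*

Set $a_0=0$, and let $a_i$ be the least integer above $a_{i-1}$ for which $I_i=(a_{i-1},a_i]$ is free. The process ends at some $a_s=L$. Removing the last point of $I_i$ leaves an interval that is empty or not free. Step 1 and (P3) give $\lambda(V_{I_i})\le3\cdot4^{d+1}\kappa_{d-1}$.

Put $E_i=V_{I_i\cup I_{i+1}}$, with $I_{s+1}=\emptyset$. The subspace $E_i\cap N_{a_i}=V_{I_i}\oplus V_{I_{i+1}}$ has codimension at most $d$ in $E_i$. Hence
$$\lambda(E_i)\le3\cdot4^{2d+1}\kappa_{d-1}.$$

For $0<i<s$, lift an Auerbach basis of $V/N_{a_i}$. This gives at most $d$ unit vectors $y_j\in V$ and unit functionals $f_j$ with $y-\sum_jf_j(y)y_j\in N_{a_i}$ for all $y\in V$. Take $y_j'$ from the freeness of $I_{i+1}$, and define
$$
C_iy=\sum_jf_j(y)y_j'+\Big(y-\sum_jf_j(y)y_j\Big)1_{[1,a_i]} .
$$
Then $C_iy\in V$ equals $y$ up to $a_i$, vanishes after $a_{i+1}$, and has norm at most $3d|y|$.

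Set $C_0=0$ and $C_s=\mathrm{id}$. The map $y\mapsto((C_i-C_{i-1})y)_{i=1}^s$ sends $V$ into $\bigoplus E_i$ with norm at most $6d$. Summation is a left inverse of norm at most $2$. By (P1) and (P2), we may take $\kappa_d=36\,d\,4^{2d+1}\kappa_{d-1}$. ∎

## Appendix B. Proofs of the Main Results

### B.1 Proof of Lemma 4.1

Write $\mathscr G=\mathscr G_\mu$, and take a finite $\varepsilon^2$-net $\{d_i\}$ of $\mathcal D$. Put $J_i=1+\inf_vJ(v,d_i)$, and choose $v_i$ with $J(v_i,d_i)<J_i$. Increase $T$ until $|\mathscr Gv_i+d_i|\le\varepsilon J_i$ on $[T,\infty)$ for all $i$.

By (F1) and (F2), a sufficiently small mesh $\tau$ has the following properties:

- replacing any $v$ by its cell averages $\bar v$ changes $\mathscr Gv$ by at most $\varepsilon\|v\|$;
- on each cell, $\mathscr Gv$ varies by at most $\varepsilon\|v\|$, and each $d_i$ varies by at most $\varepsilon$.

For an input $v$ that is constant on cells, list the blocks
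$$\big(\varepsilon^{-1}(\mathscr Gv)(k\tau),\,v(k\tau)\big),\qquad k=0,\dots,K,$$
omitting the output entries with $k\tau<T$. These lists form a subspace $V_K$.

If $x(k\tau)=0$ and $v(k\tau)=0$, then block $k$ vanishes. The list truncated at this block is then produced by the truncated input. These are $n+m$ linear conditions, so $V_K$ has width at most $n+m$. Theorem 4.1 gives a projection $\mathsf P_K$ onto $V_K$ of norm at most $\kappa=\kappa_{n+m}$.

Let $\hat d$ be the list with output entries $-\varepsilon^{-1}d(k\tau)$ and zero input entries. Let $\mathscr L_Kd$ be the input part of $\mathsf P_K\hat d$. It satisfies (6).

The list of $\bar v_i$ lies within $2J_i$ of $\hat d_i$. Since $\mathsf P_K$ fixes that list,
$$
|\mathsf P_K\hat d_i-\hat d_i|\le2(1+\kappa)J_i .
$$
Define $\mathscr Ld$ as the entrywise limit of $\mathscr L_Kd$ along a fixed free ultrafilter. This map is linear and satisfies (6). Each output sample depends on finitely many input entries, so the last estimate passes to the limit:
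$$
\|\mathscr Ld_i\|\le cJ_i,\qquad |(\mathscr G\mathscr Ld_i+d_i)(k\tau)|\le c\varepsilon J_i\quad(k\tau\ge T).
$$
The choice of mesh extends the second bound between samples. This gives (7) for each $d_i$.

Finally, suppose $\|d-d_i\|\le\varepsilon^2$. By (6), replacing $d_i$ with $d$ changes the left side of (7) by at most $c$. It changes the infimum by at most $\varepsilon$. ∎

### B.2 Proof of Proposition 4.1

By (F2), the path $t\mapsto D(t,\cdot)$ is precompact in the uniform norm on $\mathcal P$. It therefore approaches the compact set of its limit points. Using a finite net of that set, we find $T$ and a finite sum
$$
\tilde D(t,\mu)=\sum_i\psi_i(t)\ell_i(\mu),\qquad |\tilde D(t,\mu)-D(t,\mu)|\le\varepsilon^2\quad(t\ge T),
$$
where the $\ell_i$ are limit rows and the columns $\psi_i$ are bounded.

Cover $\mathcal P$ by finitely many sets $\{\Delta(\cdot,\mu_j)<\varepsilon\}$. Normalizing the functions $(\varepsilon-\Delta(\cdot,\mu_j))_+$ gives a partition of unity $\chi_j\in\mathcal B$. Take $\mathscr L_j$ from Lemma 4.1 at $(\mu_j,\varepsilon,T)$, and put
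$$
U(\cdot,\mu)=\sum_j\chi_j(\mu)\,\mathscr L_j\tilde D(\cdot,\mu)=\sum_{i,j}(\mathscr L_j\psi_i)\,\chi_j(\mu)\ell_i(\mu). \tag{16}
$$

Suppose that the RE is solvable at $\mu$, and set $M_0=1+\|R(\cdot,\mu)\|$. Let $d$ and $v^*$ be corresponding columns of $D(\cdot,\mu)$ and $U^*$. If $\chi_j(\mu)>0$, then (F3) gives $\|\mathscr G_{\mu_j}v^*+d\|_{\rm a}\le\varepsilon\|v^*\|$. The infimum in (7) at $\mu_j$ is thus at most $2\|v^*\|$. Using $\Delta(\mu,\mu_j)<\varepsilon$ once more,
$$
\|\mathscr L_jd\|\le cM_0,\qquad \|\mathscr G_\mu\mathscr L_jd+d\|_{\rm a}\le c\varepsilon M_0 .
$$
By (6), using $\tilde D$ in place of $D$ inside $\mathscr L_j$ changes the input by at most $c\varepsilon$. Taking the convex combination (16) gives
$$
\|U(\cdot,\mu)\|\le cM_0,\qquad \|\mathscr G_\mu U(\cdot,\mu)+D(\cdot,\mu)\|_{\rm a}\le c\varepsilon M_0 .
$$

The path $t\mapsto U(t,\cdot)$ is bounded and piecewise constant. It lies in a finite-dimensional space of matrices with rows in $\mathcal M$. Choose a finite $\varepsilon$-net among its values, and stack these values to form $\Theta$. Let $\Gamma(t)$ select the first block within $\varepsilon$ of $U(t,\cdot)$. Then $|\Gamma(t)|=1$, $|\Gamma\Theta-U|\le\varepsilon$ and $|\Theta(\mu)|\le\|U(\cdot,\mu)\|$. This proves (9). ∎

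### B.3 Proof of Lemma 5.1

Write $v=\Gamma\theta+v_{\rm p}$, $\pi=\operatorname{col}(\theta,w_0)$ and $E(\cdot,\mu)=[\,\mathscr G_\mu\Gamma\ \ D(\cdot,\mu)\,]$. Let $\tilde x$ be $x$ minus the response, from the zero state at time $0$, to $\Gamma\theta$ and $w$. Then
$$
\dot{\tilde x}=A\tilde x+Bv_{\rm p},\qquad e=E\pi+C\tilde x,\qquad |x-\tilde x|\le c|\pi| . \tag{17}
$$

*Step 1: Approximation by monomials.* A *seed* is a row function on $\mathcal P$ of one of two kinds:

- a constant row that extracts one component of $\theta$ from $\pi$;
- a uniform limit of $\int_0^\tau E_i(s_j+t,\cdot)\,dt$, where $E_i$ is a row of $E$, $0<\tau\le1$ and $s_j\to\infty$.

A *monomial* is a seed multiplied by finitely many pulse gains, possibly none. Let $\mathcal N$ be the closed span of the monomials. By Lemma 4.2, $\mathcal B\mathcal N\subseteq\mathcal N$.

Let $\ell=\lim_jD_i(s_j,\cdot)$ be a limit row. Along a subsequence, $E_i(s_j+t,\mu)$ converges uniformly on $[0,1]\times\mathcal P$. Divide the corresponding seeds by $\tau$ and let $\tau\to0$. This gives $[f\ \ \ell]\in\mathcal N$, where $f(\mu)=\lim_j(\mathscr G_\mu\Gamma)_i(s_j)$.

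The entries of $f$ lie in $\mathcal B$ by the definition of $\Delta$. Seeds of the first kind then give $[f\ \ 0]\in\mathcal N$, and so $[0\ \ \ell]\in\mathcal N$. Consequently every row of $[0\ \ \Theta^+]$ lies in $\mathcal N$.

Choose finitely many monomials $\mathfrak m_\iota$, containing $r_\iota$ pulse gains, and constant columns $c_\iota$ such that
$$
\Big|\sum_\iota c_\iota\mathfrak m_\iota(\mu)\pi-\Theta^+(\mu)w_0\Big|\le\delta|\pi|\quad\text{for all }\mu,\pi. \tag{18}
$$
For each pulse gain used, thin its sequence in (8) so that $\int_\sigma^{\sigma+\tau}E_i(s_j+t,\cdot)\,dt$ also converges uniformly.

*Step 2: The controller.* Fix a waiting time $W\ge1$. States are held and $v_{\rm p}=0$ except as specified below. The two components of $z$ alternate as a source $z_{\rm s}$ and a target $z_{\rm t}$, so that the result of one operation is the source of the next. Each load or multiplication starts with a pause of length at least $W$, during which $\dot z_{\rm t}=-z_{\rm t}$.

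- *Load a seed.* For the first kind, integrate the component of $\theta$ into $z_{\rm t}$ for one time unit. For the second kind, set $\dot z_{\rm t}=e_i$ on the next available interval $[s_j,s_j+\tau]$.
- *Multiply by a pulse gain.* At the next available $s_j$, apply $\delta z_{\rm s}$ in channel $l$ of $v_{\rm p}$ on $[s_j,s_j+\tau]$. Set $\dot z_{\rm t}=e_i$ on $[s_j+\sigma,s_j+\sigma+\tau]$. Wait at least $W$. Then repeat at a later term of the sequence, with the signs of both the probe and the integrand reversed.
- *Store monomial $\iota$.* Set $\dot\theta^+=K^{-1}(2\delta)^{-r_\iota}c_\iota z_{\rm s}$ for one time unit.

A *round* loads, multiplies out and stores each monomial in turn. The controller performs $K$ rounds, where the positive integer $K$ satisfies
$$
K^{-1}\sum_\iota(2\delta)^{-r_\iota}|c_\iota|\le\delta. \tag{19}
$$
It finishes at a finite time $T'$, and its matrices have norm at most $2$.

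*Step 3: A priori bound.* Let $Z$ and $Y$ be the suprema of $|z|$ and $|e|$ on $[s,T']$. By (5), both $Y$ and $\sup|x|$ are at most $c(\mathsf N(s)+\delta Z)$.

A load or multiplication first multiplies its target by a factor of at most $1/2$, and then adds at most $2Y+|\theta|$. Allowing for an operation already in progress at time $s$, we obtain
$$
Z\le|z(s)|+2(2Y+|\theta|)\le c_1\big(\mathsf N(s)+\delta Z\big).
$$
The constant $c_1\ge1$ depends only on the system data. Taking $\bar\delta=1/(2c_1)$ proves the first part of (10).

*Step 4: Accuracy.* Consider an operation that starts at or after $s$. Below, $o(1)$ refers to $W\to\infty$. It is uniform in $\mu$, $s$, the solution and the operation.

At the start of each experiment, $|\tilde x|\le ce^{-aW}\mathsf N(s)$. The residue left in the target by the initial pause is at most $ce^{-W}\mathsf N(s)$. Every time $s_j$ used is at least $W$. By (17), loading a seed $\mathfrak s$ therefore produces $\mathfrak s(\mu)\pi+o(1)\mathsf N(s)$.

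In a multiplication, the two integrals of $E_i\pi$ have the same limit and enter with opposite signs. The two probe responses enter with the same sign. The result is
$$
z_{\rm t}=2\delta\,\gamma(\mu)\,z_{\rm s}+o(1)\mathsf N(s).
$$

A round has a fixed finite number of operations. By (18), for large $W$ each complete round adds $K^{-1}(\Theta^+(\mu)w_0+\epsilon)$ to $\theta^+$, with $|\epsilon|\le2\delta\mathsf N(s)$. Summing over the $K$ rounds gives (11).

An interval $[s,t]$ meets at most two rounds only partially. By (19), each of them contributes at most $\delta Z$. This gives the second part of (10). ∎

### B.4 Proof of Theorem 3.1

(a) The regulator of Section 5.1 has bounded matrices, and (12) gives the bound on its order. Let $\theta_k$ now denote the value held from the end of its learning phase until its disconnection. Put
$$\mathsf N_k=|x(T_k)|+|z(T_k)|+|\theta_k|+|w_0|.$$

Consider a stage with $T_k>t_0$. Its new block starts from zero, so (11) gives
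$$
|\theta_{k+1}-\Theta_{k+1}(\mu)w_0|\le2\delta_k\mathsf N_k . \tag{20}
$$
By (5) and (10), $x$, $z$ and the two current blocks are bounded throughout the stage by $c(\mathsf N_k+|\Theta_{k+1}(\mu)w_0|)$. The rest phase multiplies $z$ and the free response of $x$ by at most $c\delta_k$. Hence
$$
\mathsf N_{k+1}\le c_2\delta_k\mathsf N_k+c_2\big(|\Theta_{k+1}(\mu)w_0|+|w_0|\big), \tag{21}
$$
where $c_2$ is independent of $k$, $\mu$ and $\delta_0$. Fix $\delta_0\le\min\{\bar\delta,1/(2c_2)\}$.

*Stability.* Let $w=0$. Until the first $T_k>t_0$, (5) and (10) bound the whole state by $c$ times its initial norm. Afterwards, (21) gives $\mathsf N_{k+1}\le\mathsf N_k/2$. Each disconnected block decays exponentially from a value of at most $\mathsf N_k$. This proves (i), uniformly in $\mu$.

*Regulation.* Let the RE be solvable at $\mu$. By (9) and (21), the sequence $\mathsf N_k$ is bounded, and so is the trajectory.

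Let $\lambda_k(t)$ be the weight of IM number $k$ in the input. These continuous weights are nonnegative and sum to one. During stage $k$, only $\lambda_k$ and $\lambda_{k+1}$ can be nonzero, and their slopes are at most $\delta_k$ in modulus. By (20) and the bound on the probes,
$$
v=\sum_k\lambda_k\Gamma_k\Theta_k(\mu)w_0+o(1)\qquad(t\to\infty).
$$

Let $x_k$ be the response, from the zero state at time $0$, to $\Gamma_k\Theta_k(\mu)w_0$ and $w$. By (9), these responses are bounded uniformly in $k$. Thus $x-\sum_k\lambda_kx_k$ solves the stable system (5) with a vanishing input, and it tends to zero. Consequently
$$
e=\sum_k\lambda_k\,\mathcal E_k(\cdot,\mu)w_0+o(1),
$$
which tends to zero by (9) and (12).

(b) Let the columns of $X$ and $U$ be the given plant trajectories and inputs for the standard basis vectors $w(0)$. Then $\Pi=X\Phi_S(0,t)$ and $R=U\Phi_S(0,t)$ are bounded and satisfy (3). ∎

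### B.5 Proof of Theorem 3.2

Consider more generally
$$
\dot w=0,\qquad \dot x=u,\qquad e=C(t,\mu)\big(x-f_\mu(t)w\big), \tag{22}
$$
where $C>0$ and $f_\mu$ are continuous in $(t,\mu)$ and $2\pi$-periodic in $t$. In this subsection, constants may depend on the regulator. Let $x_\mu,\xi_\mu,e_\mu$ be the response to $w=1$ from the zero state.

On $I_j=[2\pi j,2\pi(j+1)]$, let $\mathcal V_j$ be the space of $x$-components of solutions to $\dot x=H\xi$, $\dot\xi=F\xi$. It does not depend on $\mu$. Treating $Ge_\mu$ as an input and using Gronwall's inequality gives
$$
\dim\mathcal V_j\le1+\nu(2\pi j),\qquad \operatorname{dist}_{L^2(I_j)}(f_\mu,\mathcal V_j)\le c\,\|e_\mu\|_{L^2(I_j)} . \tag{23}
$$
For (4), $f_\mu=-1/(\sin t+2+\mu)$. These functions are linearly independent, because they are rational functions of $\sin t$ with distinct poles.

(a) Suppose $\nu\le\nu_*$. Take $\nu_*+2$ functions in the span of the $f_\mu$ that are orthonormal over a period. Their squared distances from any space of dimension at most $\nu_*+1$ sum to at least $1$. But (23) and (ii) force their distances from $\mathcal V_j$ to zero.

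(b) Suppose that the closed loop at $\mu_0$ is UAS with rate $a>0$. The pair $(x_\mu,\xi_\mu)$ solves this closed loop with the additional input $G(e_\mu-C(\cdot,\mu_0)x_\mu)$. By (ii), $e_\mu\to0$ and $x_\mu-f_\mu\to0$. Taking linear combinations, every $y$ in the span of the $f_\mu$ satisfies
$$
|y(t)|\le c\int_0^te^{-a(t-s)}|y(s)|\,ds+o(1),
$$
with $c$ independent of $y$. Periodicity gives $\|y\|\le c'\|y\|_{L^2(0,2\pi)}$.

We conclude by Grothendieck's argument [15]. If $y_1,\dots,y_d$ are orthonormal in the span, this inequality gives $\sum_iy_i(t)^2\le c'^2$ for every $t$. Integration gives $d\le2\pi c'^2$, although $d$ is arbitrary.

(c) Suppose that (i) and (ii) hold. The response from the zero state is $x(t)=\int_0^t\mathsf k(t,s)w_1(s)\,ds$. The kernel is independent of $\mu$, and it is bounded by (i).

Put $\mathsf k_j(s)=\mathsf k(j,j-s)1_{[0,j]}(s)$. By (ii), applied to the real and imaginary parts of $w_1=e^{\mathrm i\mu t}$, the Fourier transforms satisfy $\hat{\mathsf k}_j(\mu)\to1$ for each $\mu\in[1,2]$. They are continuous, so by Baire's theorem they are uniformly bounded on some open subinterval.

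Let $\mathsf k_\infty\in L^\infty$ be a weak-* limit point of $\mathsf k_j$. By dominated convergence, its distributional Fourier transform equals $1$ on that subinterval. Since $\mathsf k_\infty$ is supported in $[0,\infty)$, this transform is the boundary value of its Laplace transform.

A holomorphic function on a half-plane, with at most polynomial growth near the boundary, vanishes identically if its distributional boundary value vanishes on an interval [16, Thm. 3.1.15]. Hence the Laplace transform of $\mathsf k_\infty$ is identically $1$. But the Laplace transform of a bounded function tends to zero along the positive real axis. ∎

### B.6 Proof of Theorem 5.1

(a) For $t\ge1$, the order is at most $r+\rho\,(1+\log t/\log\varrho^{-1})^N$. The row $\Gamma$ and its first $r$ derivatives are bounded in $\ell^1$, so (14) has bounded matrices.

Pad $\theta$ with zeros and regard it as an element of $\ell^2$. Put $\theta^*_{\mathbf k}=\varrho^{|\mathbf k|}\mathsf T_{\mathbf k}(\mu)w_0$. Then $|\theta^*|_2\le c|w_0|$ and $Rw=\Gamma\theta^*+\epsilon$, where
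$$
\|\epsilon\|_{L^2(0,\infty)}\le c\sum_{\mathbf k}\varrho^{2|\mathbf k|}\big(1+\varrho^{-|\mathbf k|}\big)^{1/2}|w_0|\le c|w_0| .
$$

Let $y=(1+\partial)^{r-1}e$. Lagrange's identity gives
$$
\Gamma^T(1+\partial)^re-\big[(1-\partial)^r\Gamma^T\big]e=\partial(\Lambda\mathbf e),
$$
where the bounded operator $\Lambda(t):\mathbb R^r\to\ell^2$ is formed from $\Gamma,\dots,\Gamma^{(r-1)}$. Set $\vartheta=\theta-\theta^*-\Lambda\mathbf e$. Equations (13) and (14) yield
$$
\dot\vartheta=-\Gamma^T(y+\dot y),\qquad \Gamma\vartheta=b^{-1}\dot y+ky+\psi,
$$
$$
\psi=k(\hat y-y)+\epsilon+\alpha_1^T\operatorname{col}(\mathbf e,\eta).
$$
Here $\alpha_1$ is bounded independently of $k$, $g$ and $\mu$.

Let $\|\cdot\|_2$ be the $L^2$ norm on $[t_0,t]$, and put $\mathsf N_0=|(x,\xi,w)(t_0)|_2$. The signals $\mathbf e$ and $\eta$ are outputs of exponentially stable systems driven by $y$. Up to an exponentially decaying initial response, $\hat y-y$ is obtained from $\dot y$ through the filter $((1+s/g)^{-r}-1)/s$, whose gain is at most $r/g$. Therefore
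$$
\|\psi\|_2\le c_0\|y\|_2+\frac{kr}{g}\|\dot y\|_2+c\,\mathsf N_0,
$$
where $c_0$ is independent of $k$ and $g$.

The function $V=\frac12(|\vartheta|_2^2+ky^2)$ satisfies
$$
\dot V=-b^{-1}\dot y^2-ky^2-b^{-1}y\dot y-(y+\dot y)\psi .
$$
Let $b_*=\inf b^{-1}>0$, and take $g\ge4kr/b_*$. Integration and Young's inequality give
$$
V(t)+\tfrac14b_*\|\dot y\|_2^2+(k-c_0')\|y\|_2^2\le c\,\mathsf N_0^2,
$$
with $c_0'$ independent of $k$ and $g$. Choose $k>c_0'$.

Then $y$ and $\vartheta$ are bounded by $c\mathsf N_0$, and so are the $L^2$ norms of $y$ and $\dot y$. In particular $y\to0$. The signals $\mathbf e$, $\eta$ and the filter state inherit the uniform bound, the $L^2$ bound and the convergence. The definition of $\vartheta$ bounds $\theta$, and (13) bounds $u-Rw$ in $L^2$. This proves (15).

(b) Number the multi-indices by positive integers $n_{\mathbf k}$ in order of increasing $|\mathbf k|$, so that $n_{\mathbf k}\le(1+|\mathbf k|)^N$. Take the system (22) with $C=1$ and
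$$
f_\mu(t)=\sum_{\mathbf k\in\mathbb N_0^N}2^{-|\mathbf k|}\,\mathsf T_{\mathbf k}(\mu)\cos(n_{\mathbf k}t).
$$
The series and each of its time derivatives converge uniformly on a complex neighborhood of $\mathcal P$. Assumptions 1–4 hold with $r=b=1$ and $R=\dot f_\mu$.

Put $l_j=\lceil(1+\nu(2\pi j))^{1/N}\rceil$. There are $(l_j+1)^N>\dim\mathcal V_j$ orthogonal cosines with $|\mathbf k|\le l_j$. Their squared distances from $\mathcal V_j$ in $L^2(I_j)$ therefore sum to at least $\pi$.

Square the distance estimate in (23), and integrate over $\mu$ against the product Chebyshev probability measure $\varpi$. For this measure the $\mathsf T_{\mathbf k}$ are orthogonal, with squared norms at least $2^{-N}$. Hence
$$
\pi\,2^{-N}4^{-l_j}\le c\int_{\mathcal P}\|e_\mu\|_{L^2(I_j)}^2\,d\varpi(\mu).
$$
The energy bound gives $\sum_j4^{-l_j}<\infty$. Since $l_j$ is nondecreasing, $4^{-l_j}\le c/j$. Thus $\nu(2\pi j)^{1/N}\ge\log_4j-c$, which proves the claim. ∎
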